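\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\RZ}{\mathbb{R}/\mathbb{Z}}

\title{Lowest FLOP Counts for Unit-Modulus FFTs on the Radix-2 Flowgraph:\\ A Proof by Hand up to Size 256}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How few real operations can a fast Fourier transform (FFT) use if it keeps the standard radix-2 flowgraph and all its twiddle factors are $n^{th}$ roots of unity? Haynal and Haynal answered this for sizes $n=32,64,128,256$ with a Satisfiability Modulo Theories solver. In their cost model the minima are 456, 1160, 2824 and 6616, and the last is below the split-radix count. They also found a size-512 FFT with 15128 operations.

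This paper proves these results without a computer. The flowgraph separates into small independent pieces. Averaging over random shifts gives the one difficult lower bound, and the algorithms that beat the split-radix are written down explicitly. The lower bounds hold for all twiddle factors of modulus one on this flowgraph. As in the earlier work, the count for size 512 is only an upper bound.
\end{abstract}

\section{Introduction}

The FFT of Cooley and Tukey \cite{CT} computes a size-$n$ discrete Fourier transform with $O(n\log n)$ real additions and multiplications, or FLOPs. For $n$ a power of two, Yavne's split-radix algorithm \cite{Y} needs $4n\log_2n-6n+8$. Lundy and Van Buskirk \cite{LV} and Johnson and Frigo \cite{JF} lowered this count with multipliers off the unit circle, and Alman and Rao \cite{AR} lowered it again by also reorganizing the additions.

In 2011 Haynal and Haynal \cite{HH} discovered that the split-radix can be beaten with neither change. They fixed the flowgraph common to the radix-2, radix-4 and split-radix algorithms, and searched all assignments of $n^{th}$ roots of unity to its edges with a Satisfiability Modulo Theories (SMT) solver. Theirs is the only earlier proof of the resulting counts that we know. It calls on the solver to justify three reductions and two symmetry rules, to find the algorithms, and to exclude better ones.

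This paper gives a self-contained proof that can be checked by hand. Several ideas come from \cite{HH}: ignoring quarter turns, the three candidate replacements in Theorem~\ref{share}, the recovery of twiddle factors from accumulated weights in Theorem~\ref{lift}, and the partition into pieces of size at most $n/16$. We prove these reductions directly. The main new step is Section~\ref{cores}, which solves the pieces and so replaces the search.

Some of our tools are familiar elsewhere. Moving a factor across a butterfly is used in rotator allocation \cite{GHC} and is an instance of switching in a gain graph \cite{Z}. Writing odd indices as $\pm1$ modulo 4 follows the conjugate-pair FFT \cite{KE}. Bounding a cut by half the sum of the boundaries of its classes is standard for multiterminal cuts \cite{D}. No result from these papers is needed in the proofs.

After the definitions, Section~\ref{phases} reduces the problem to independent pieces, which we call cores. Section~\ref{cores} treats the cores of size at most 32, and Section~\ref{results} adds up the costs.

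\subsection{Definitions}

Let $n=2^m$ with $m\ge2$, and let $\omega=e^{-2\pi i/n}$. The transform of $(\xi_j)$ has outputs $\sum_j\xi_j\omega^{jk}$ for $0\le k<n$.

\begin{definition}
The \textbf{flowgraph} has rows $\ell=0,\dots,m$, from top to bottom. Row $\ell$ has a node $(\ell,j,k)$ for each $j$ modulo $2^{m-\ell}$ and each $k$ modulo $2^\ell$. For all integers $j,k$, the nodes $(0,j,k),\dots,(m,j,k)$ form \textbf{path} $(j,k)$, which is the only route from input $j$ to output $k$. The edges are those of these paths. With $h=2^{m-\ell-1}$, the upper nodes $(\ell,j,k)$, $(\ell,j+h,k)$ and the lower nodes $(\ell+1,j,k)$, $(\ell+1,j,k+2^\ell)$ form a \textbf{butterfly}.

An \textbf{FFT} places a \textbf{twiddle factor} of modulus one on every edge and every output, so that the product along path $(j,k)$ is $\omega^{jk}$.
\end{definition}

This is the flowgraph of \cite{HH}, where node $(\ell,j,k)$ is labeled by its stride $2^{m-\ell}$, base $j$ and weight stride $2^{m-\ell}k$.

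Multiplication by a power of $i$ is free, so we record only the \textbf{phase} $t\in\RZ$ of a factor $e^{-\pi it/2}$. Phases add under multiplication. The $n^{th}$ roots of unity are the factors whose phase is a multiple of $4/n$, and the phases along path $(j,k)$ of an FFT add up to $4jk/n$. All equations between phases are modulo 1. Two subgroups of $\RZ$ will recur:
\[
H=\{0,\tfrac12\},\qquad Q=\{0,\tfrac14,\tfrac12,\tfrac34\}.
\]

\begin{definition}
We use the operation count of \cite{HH}, and measure \textbf{cost} in units of two FLOPs. A factor of phase $t$ costs
\[
w(0)=0,\qquad w(\tfrac12)=2,\qquad w(t)=3\quad(t\notin H).
\]
A node whose two outgoing edges have phases $\lambda,\mu$ costs $w(\lambda)$ if $\lambda=\mu$. It costs 4 if $\lambda=-\mu\notin H$, in which case we call it \textbf{conjugate}. Otherwise it costs $w(\lambda)+w(\mu)$. A bottom node costs $w$ of its output phase. The \textbf{FLOP count} is twice the total cost, plus $2nm$ for the additions.
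\end{definition}

Note that $w(-t)=w(t)$ and $w(t+t')\le\max\{w(t),w(t')\}$.

\begin{theorem}\label{main}
For $n=32,64,128,256$, the lowest FLOP count of an FFT on this flowgraph, with twiddle factors of modulus one, is $456,1160,2824,6616$ respectively. Each minimum is attained with $n^{th}$ roots of unity. For $n=512$ there is an FFT with $n^{th}$ roots of unity and at most 15128 FLOPs.
\end{theorem}

\section{A Phase Representation for the Family of FFTs}\label{phases}

A \textbf{labeling} gives each node a single phase, so that the phases along path $(j,k)$ add up to $4jk/n$. Its cost is the sum of $w$ over all nodes. We show that finding a cheapest FFT is the same as finding a cheapest labeling, and then partition that problem.

\subsection{Shared Twiddle Factors}

\begin{theorem}\label{share}
For every FFT there is a labeling of no greater cost.
\end{theorem}

\begin{proof}
Work upward through the butterflies, so that the two lower nodes of the current one already have one phase each. Let its upper nodes have phases $\lambda,\lambda'$ toward the first lower node and $\mu,\mu'$ toward the second. Take the alternating sum of the four paths from $j,j+h$ to $k,k+2^\ell$. Everything outside the butterfly cancels, and $4h2^\ell/n=2$ is an integer. Hence
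\[
\lambda-\mu=\lambda'-\mu'=:\Delta .
\]
Suppose $\Delta\ne0$, and let $K$ be the cost of the two upper nodes. For any $z$, we may give them the single phases $\lambda-z$ and $\lambda'-z$, and add $z$ and $z-\Delta$ to the lower nodes. Path sums are preserved. The choices $z=0,\Delta,\lambda$ replace $K$ by at most
\[
w(\lambda)+w(\lambda')+w(\Delta),\qquad w(\mu)+w(\mu')+w(\Delta),\qquad w(\lambda'-\lambda)+w(\lambda)+w(\mu),
\]
respectively. One of these is at most $K$.

If neither upper node is conjugate, the first two add up to $K+2w(\Delta)\le2K$. If only the first node, say, is conjugate, the smaller of the first two is
\[
3+\min\{w(\lambda'),w(\mu')\}+w(\Delta)\le3+w(\lambda')+w(\mu')<K.
\]
If both are conjugate, then $2\lambda=\Delta=2\lambda'$. So $\lambda'-\lambda\in H$, and the third is at most $8=K$.
\end{proof}

\subsection{Generating an FFT from a Labeling}

\begin{theorem}\label{lift}
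For every labeling there is an FFT in which the factors leaving each node have that node's phase. In particular the costs agree. If all phases are multiples of $4/n$, the factors are $n^{th}$ roots of unity.
\end{theorem}

\begin{proof}
For a node $v=(\ell,j,k)$ with $0\le j<2^{m-\ell}$, let
\[
S_v=\sum_{0\le s<2^\ell}\xi_{j+s2^{m-\ell}}\,\omega^{s2^{m-\ell}k}.
\]
Let $P(v)$ be the sum of the phases above $v$ on the route from input $j$. Choose $\gamma_v$ of modulus one and phase $P(v)$, with $\gamma_v=1$ in row 0. We make $v$ compute $\gamma_vS_v$.

A node $v=(\ell+1,j,k)$ with $0\le j<h$ has parents $u=(\ell,j,k)$ and $u'=(\ell,j+h,k)$, and $S_v=S_u+\omega^{hk}S_{u'}$. So put $\gamma_v/\gamma_u$ and $\omega^{hk}\gamma_v/\gamma_{u'}$ on its incoming edges. The first has the phase of $u$, by the definition of $P$. The second has the phase of $u'$, because paths $(j,k)$ and $(j+h,k)$ merge at $v$ and their sums differ by $4hk/n$. At a bottom node $v$, the output factor $1/\gamma_v$ leaves the correct output $S_v$. It has the phase of $v$, because path $(0,k)$ has sum 0.
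\end{proof}

\subsection{Partitioning}

\begin{definition}
For $q=2^d$, the \textbf{core} of size $q$ is the following problem. Give phases $t_\ell(j,k)$ to the nodes of a size-$q$ flowgraph so that
\[
\sum_{\ell=0}^d t_\ell(j,k)=f(j,k):=\frac{(4j+1)(4k+1)}{4q}\qquad\text{for all }j,k.
\]
Let $C_q$ be the least cost of a solution. For $q=1$ there is a single node.
\end{definition}

\begin{theorem}\label{partition}
The lowest FLOP count of a size-$n$ FFT is
\begin{equation}\label{count}
2nm+8(m-2)+8\sum_{d=0}^{m-4}(m-3-d)\,C_{2^d}.
\end{equation}
More generally, any solutions of the cores give an FFT whose FLOP count is \eqref{count} with their costs in place of the $C_q$. If each size-$q$ solution uses only multiples of $1/(4q)$, this FFT uses only $n^{th}$ roots of unity.
\end{theorem}

\begin{proof}
The proof has two parts. We first clear most nodes of an arbitrary labeling, and then identify what remains.

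Call $(\ell,j,k)$ \emph{early} if $2^\ell\mid2k$, and \emph{late} if $2^{m-\ell}\mid2j$. Parents of early nodes are early, and children of late nodes are late. If the two upper nodes of a butterfly have the same phase, we can set both to zero and add that phase to both lower nodes. This preserves path sums and does not raise the cost. The same holds in the upward direction.

From the top down, visit each butterfly whose upper nodes are early. Their ancestors have been cleared, so paths $(j,k)$ and $(j+h,k)$ show that their phases differ by $4hk/n=2k/2^\ell$, an integer. Push the common phase down. An early bottom node then has phase $4jk/n$, which is also an integer. So all early nodes are now zero.

From the bottom up, visit each butterfly whose lower nodes are late and whose upper nodes are not early. The descendants of the lower nodes have been cleared, so paths $(j,k)$ and $(j,k+2^\ell)$ show that their phases differ by $2j/2^{m-\ell-1}$, an integer. Push the common phase up. No early node changes. Now every late node is zero unless its parents are early.

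For the second part, consider path $(j,k)$. Let $2^\alpha=\gcd(j,n)$, $2^\beta=\gcd(k,n)$ and $d=m-\alpha-\beta-4$. The path is early in rows $\ell\le\beta+1$ and late in rows $\ell\ge\beta+d+3$.

If $d<0$, only its node in row $\beta+2$ can be nonzero, so that node, if there is one, has phase $4jk/n$. This is 0 for $d\le-2$ and $\frac12$ for $d=-1$. The nodes forced to $\frac12$ are $(\beta+2,2^\alpha,\pm2^\beta)$ with $\alpha+\beta=m-3$. There are $2(m-2)$ of them, they need $8(m-2)$ FLOPs, and every path through them has $d=-1$.

If $d\ge0$, only rows $\beta+2,\dots,\beta+2+d$ of the path can be nonzero. Write $j=\pm2^\alpha(4j'+1)$ and $k=\pm2^\beta(4k'+1)$. The node in row $\beta+2+\ell$ determines, and is determined by, $\alpha$, $\beta$, the two signs, $j'$ modulo $2^{d-\ell}$ and $k'$ modulo $2^\ell$. Also $4jk/n=\pm f(j',k')$ for $q=2^d$. Thus each choice of $\alpha,\beta$ and signs gives a separate core of size $2^d$, up to negating all its phases. There are $4(m-3-d)$ such choices.

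This proves that \eqref{count} is a lower bound. Conversely, any core solutions, together with the forced halves and zeros elsewhere, satisfy every path equation. Theorem~\ref{lift} turns them into an FFT. Finally, $1/(4q)$ is a multiple of $4/n$ because $q\le n/16$.
\end{proof}

\section{Solving the Cores}\label{cores}

We prove that
\begin{equation}\label{values}
C_1=3,\quad C_2=8,\quad C_4=20,\quad C_8=48,\quad C_{16}=106,\quad C_{32}\le238.
\end{equation}
Every size-$q$ solution that we construct uses only multiples of $1/(4q)$. We often use the fact that a pair of phases $z,z+\frac12$ costs 2 if $z\in H$ and 6 otherwise.

\subsection{Blocks}

Let $q\ge4$ and $0\le a<q/4$. \textbf{Top block} $a$ consists of the eight nodes in rows 0 and 1 with $j=a+sq/4$, for $s$ modulo 4. The later rows do not depend on $s$, while $f(j,k)=f(a,k)+s/4$. Hence every solution has
\begin{equation}\label{block}
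t_0(j,k)+t_1(j,k)=s/4+x_a(k\bmod2)
\end{equation}
for two phases $x_a(0),x_a(1)$, the \textbf{ends} of the block. The rest of the core depends on the block only through its ends, so the block can be optimized on its own.

\begin{definition}
A block is \textbf{flat} if its ends are equal, and \textbf{sloped} otherwise. Its \textbf{rebate} is 0 if neither end lies in $Q$, and 3 if exactly one does. If both do, the rebate is 4, unless the ends differ by $\pm\frac14$. In that case the rebate is 6 and the block is \textbf{special}.
\end{definition}

\begin{theorem}\label{blockcost}
The least cost of a block with given ends is 12 if it is flat and 16 if it is sloped, minus its rebate.
\end{theorem}

\begin{proof}
Let the ends be $x,x'$. For each of $s=0,1$, we may choose the phase $z$ of input node $s$ freely. By \eqref{block}, input node $s+2$ then has phase $z+\frac12$, and their two children have phases $x+\frac s4-z$ and $x'+\frac s4-z$. So the least cost is $\varphi(x,x')+\varphi(x+\frac14,x'+\frac14)$, where
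\[
\varphi(x,x')=\min_z\bigl[w(z)+w(z+\tfrac12)+w(x-z)+w(x'-z)\bigr].
\]
For $z\in H$ the bracket is $2+w(x-z)+w(x'-z)$. For $z\notin H$ it is at least $6+w(x-x')$. Hence for $x=x'$ we get $\varphi=2$ if $x\in H$, and $\varphi=6$ otherwise. For $x\ne x'$ we get $\varphi=4$, 5 or 8 when two, one or none of $x,x'$ lie in $H$. Each value is attained with $z\in\{0,x,x'\}$.

A flat block therefore costs $2+6$ if its ends lie in $Q$, and $6+6$ otherwise. A sloped block costs $8+8$ with no end in $Q$, and $5+8$ with one. With both ends in $Q$, it costs $4+8$ if they differ by $\frac12$, and $5+5$ if they differ by $\pm\frac14$.
\end{proof}

\subsection{Potentials and Colors}

Let $q\ge8$. Exchanging $j$ with $k$ and reversing the rows gives \textbf{bottom blocks} $0\le b<q/4$ in the last two rows, with ends $y_b(0),y_b(1)$. Theorem~\ref{blockcost} applies to them as well. Define the \textbf{potentials} of the ends, for $e$ modulo 2, by
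\[
X_a(e)=x_a(e)-\frac aq,\qquad Y_b(e)=\frac bq+\frac1{4q}-y_b(e).
\]
The \textbf{slopes} of the blocks are $\delta_a=X_a(1)-X_a(0)$ and $\delta'_b=Y_b(1)-Y_b(0)$. Since $f(a,b)=4ab/q+(a+b)/q+1/(4q)$, all that remains of the core equations is
\begin{equation}\label{middle}
\sum_{\ell=2}^{d-2}t_\ell(a,b)=T(a,b):=\frac{4ab}q-X_a(b)+Y_b(a)\qquad(0\le a,b<q/4).
\end{equation}
Let $W$ be the cost of these middle rows, $g$ the number of sloped blocks, and $R$ the total rebate. There are $q/2$ blocks, so with optimized blocks the core costs
\begin{equation}\label{total}
6q+W+4g-R.
\end{equation}

\begin{definition}
The \textbf{color} of an end is its potential modulo $Q$. The \textbf{home color} of top block $a$ is $-a/q+Q$, and that of bottom block $b$ is $b/q+1/(4q)+Q$.
\end{definition}

An end lies in $Q$ exactly when it has the home color of its block. \emph{Different blocks have different home colors.} This is what limits the rebates.

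\subsection{Cores of Size at Most 8}

\begin{theorem}
$C_1=3$, $C_2=8$, $C_4=20$ and $C_8=48$.
\end{theorem}

\begin{proof}
For $q=1$ the only node has phase $\frac14$.

For $q=2$ the two rows are $z,z+\frac12$ and $\frac18-z,\frac58-z$. They cannot both lie in $H$, so the cost is at least $2+6$. Equality holds for $z=0$.

For $q=4$ there is one top block, with ends $x(0),x(1)$. Node $k$ of the last row has phase $\frac1{16}+\frac k4-x(k\bmod2)$. The pair $k=e,e+2$ costs 6, with a saving of 4 if $x(e)\in\frac1{16}+\frac e4+H$. Such an end is not in $Q$, and the rebate is at most 3 for each end in $Q$. So a sloped block gives a total of at least $16+12-8=20$. With a flat block, at most one of the two savings and the rebate can occur, and the total is at least $12+12-4=20$. Equality holds when both ends are 0.

For $q=8$ there are no middle rows, and \eqref{middle} reads $Y_b(a)=X_a(b)+ab/2$ for $a,b\in\{0,1\}$. These four equations join the four blocks end to end in a ring, and joined ends have the same color. Their alternating sum is $\delta'_1-\delta'_0-\delta_1+\delta_0=\frac12$, so $g\ge1$. Cutting the ring inside each sloped block leaves $g$ arcs, each of one color.

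A block with a rebate has an end in an arc of its home color, and no arc serves two blocks in this way. If a block is special, its slope $\pm\frac14$ cannot be the only nonzero one. Then $g\ge2$, and its ends lie in two different arcs. Hence $R\le4g$, and \eqref{total} is at least 48. Equality holds for $X_a=0$ and $Y_b(e)=eb/2$, where $g=1$ and $R=4$.
\end{proof}

\subsection{Witnesses of Size 16 and 32}

Adding one constant to all potentials changes neither $T$ nor $g$. If some block has slope $\pm\frac14$, we can choose the constant to make that block special, and so obtain $R\ge6$.

\begin{example}\label{ex16}
Let $q=16$. Take $X_0=X_1=0$, $X_2=X_3=\frac12$ and $Y_0=Y_2=0$ at both ends. For $b=1,3$ take $Y_b(0)=0$ and $Y_b(1)=-b/4$. The only middle row is $t_2=T$. It equals $\frac12$ at $(a,b)=(1,2),(2,0),(2,2),(3,0)$ and is zero elsewhere. So $W=8$ and $g=2$. Adding $\frac5{64}$ to all potentials makes bottom block 1 special. Thus
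\[
C_{16}\le96+8+8-6=106.
\]
\end{example}

\begin{example}\label{ex32}
Let $q=32$. The potentials on the left give the matrix on the right, whose rows are indexed by $a$ and columns by $b$. All entries are modulo 8.
\[
\begin{array}{c|cccccccc}
a\text{ or }b&0&1&2&3&4&5&6&7\\\hline
8X_a(0)&0&0&2&4&0&0&6&4\\
8X_a(1)&0&0&2&2&0&0&6&6\\
8Y_b(0)&0&0&6&4&0&0&2&4\\
8Y_b(1)&0&7&6&1&0&3&2&5
\end{array}
\qquad
8T=\begin{pmatrix}
0&0&6&4&0&0&2&4\\
0&0&0&4&4&0&0&4\\
6&0&0&0&6&0&4&0\\
4&0&0&0&0&0&0&0\\
0&4&6&0&0&4&2&0\\
0&4&0&0&4&4&0&0\\
2&0&4&0&2&0&0&0\\
4&0&0&0&0&0&0&0
\end{pmatrix}
\]
We have $T(a,b)=t_2(a,b\bmod4)+t_3(a\bmod4,b)$, where the nonzero phases are
\begin{align*}
t_2&=\tfrac12\text{ at }(0,3),(1,3),(4,1),(5,1),(6,2),& t_2(2,0)&=\tfrac34,& t_2(6,0)&=\tfrac14,\\
t_3&=\tfrac12\text{ at }(1,4),(2,6),(3,0),& t_3(0,2)&=\tfrac34,& t_3(0,6)&=\tfrac14.
\end{align*}
So $W=8\cdot2+4\cdot3=28$. Top blocks $3,7$ and bottom blocks $1,3,5,7$ are sloped, so $g=6$. Subtracting $\frac3{32}$ from all potentials makes top block 3 special. Thus
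\[
C_{32}\le192+28+24-6=238.
\]
\end{example}

\subsection{The Lower Bound for Size 16}

Let $q=16$ and $E=W+4g$. By \eqref{total}, we must show that $E-R\ge10$ for all potentials.

Form a graph whose vertices are the 16 ends. For each $a,b$, a \textbf{middle edge} of value $T(a,b)$ joins end $b\bmod2$ of top block $a$ to end $a\bmod2$ of bottom block $b$. It costs $w(T(a,b))$. Each block is also an edge, joining its two ends. Its value is its slope, and it costs 4 if that is nonzero and 0 otherwise. The total cost of the edges is $E$.

The middle edges with $a\equiv\alpha$ and $b\equiv\beta$ modulo 2 form a 4-cycle, the \textbf{square} $\alpha\beta$. The four squares lie in a ring $00,01,11,10$, and each is joined to the next by two blocks. By \eqref{middle}, the values on square $\alpha\beta$, with rows $a=\alpha,\alpha+2$ and columns $b=\beta,\beta+2$, have the form
\[
\begin{pmatrix}\tau&\tau+\sigma_{\alpha\beta}\\ \tau+\rho_{\alpha\beta}&\tau+\rho_{\alpha\beta}+\sigma_{\alpha\beta}\end{pmatrix},
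\qquad
\begin{aligned}
\rho_{\alpha\beta}&=\tfrac\beta2-X_{\alpha+2}(\beta)+X_\alpha(\beta),\\
\sigma_{\alpha\beta}&=\tfrac\alpha2+Y_{\beta+2}(\alpha)-Y_\beta(\alpha).
\end{aligned}
\]
This gives four \textbf{side equations}, one for each side of the ring:
\begin{equation}\label{side}
\rho_{\alpha1}-\rho_{\alpha0}+\delta_{\alpha+2}-\delta_\alpha=\tfrac12,\qquad
\sigma_{1\beta}-\sigma_{0\beta}-\delta'_{\beta+2}+\delta'_\beta=\tfrac12 .
\end{equation}
Going once around the ring, \eqref{middle} also gives
\begin{equation}\label{ring}
T(1,1)-T(1,0)-T(0,1)+T(0,0)+\delta_1-\delta_0-\delta'_1+\delta'_0=\tfrac14 .
\end{equation}
We first bound $E$ without regard to rebates.

\begin{theorem}\label{sixteen}
For all potentials, $E\ge16$.
\end{theorem}

\begin{proof}
A square costs at least $2\max\{w(\rho),w(\sigma)\}\ge w(\rho)+w(\sigma)$. So we may charge each side equation $w$ of each of its $\rho$ or $\sigma$ terms, and 4 for each of its nonzero slopes, without exceeding $E$. Every side equation has a nonzero term and is charged at least 2. Call it \emph{rough} if it has a term outside $H$. It then has at least two such terms and is charged at least 6.

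If two or more equations are rough, then $E\ge6+6+2+2$.

If none is rough, all slopes and all $\rho,\sigma$ lie in $H$. By \eqref{ring}, some middle edge has a value outside $H$, and then so do all four edges of its square. That square costs 12, of which at most 4 was charged. So $E\ge8+8$.

Suppose exactly one is rough, say a $\rho$ equation. Select two of its terms outside $H$, and one nonzero term from each $\sigma$ equation. Each selected term belongs to a block or square of cost at least 4. Two of them can belong to the same one only if it is a square with $\rho\notin H$ and $\sigma=\frac12$. The two rows of such a square cost at least $2+6$. So $E\ge4\cdot4$.
\end{proof}

\begin{theorem}\label{ten}
For all potentials, $E-R\ge10$. Hence $C_{16}=106$.
\end{theorem}

\begin{proof}
Choose potentials that minimize $E-R$ and, subject to that, use the fewest colors. Let $p$ be the number of colors used. If $p=1$, at most one block has a rebate, so $E-R\ge16-6$. Assume $p\ge2$.

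A \emph{class} is the set of all ends of one color, and an edge is \emph{cut} if it joins different classes. The value of a cut edge is outside $Q$, so it has the largest possible cost: 3 for a middle edge and 4 for a block. Therefore \emph{shifting} a class, by adding one constant to all its potentials, never raises the cost of any edge.

\medskip\noindent\emph{Step 1: each class contains both ends of a block whose home color it has.}
Shifting a class cannot lower the rebate of a block with a different home color. If the class contains no end of its own home block, or has no home block, shift it onto another color in use. If it contains exactly one end, shift it to make that block flat, which saves 4 and loses a rebate of 3. In both cases a color disappears and $E-R$ does not increase, contrary to our choice.

It follows that exactly $p$ blocks have rebates, and none of them is cut. If $s$ of them are special, then $R=4p+2s$.

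\medskip\noindent\emph{Step 2: at least four edges leave each class.}
If a class contains part of a square but not all of it, at least two edges of that square leave the class. So assume this happens for at most one square. By Step 1 the class contains one block and is disjoint from another, and every block meets two squares. Hence the class contains one whole square and is disjoint from another. Each of the two ways around the ring between these squares passes either a partly contained square or two blocks that leave the class. This gives four edges.

So the number $c$ of cut edges satisfies $c\ge2p$.

\medskip\noindent\emph{Step 3: two bounds on $E$.}
Shift each class independently by one of the four constants that move its potentials into $Q$, chosen uniformly at random. Uncut edges keep their values, and the value of each cut edge becomes uniform on $Q$. The expected cost of a cut middle edge falls from 3 to $(0+2+3+3)/4=2$, and that of a cut block falls from 4 to 3. Theorem~\ref{sixteen} applies to every outcome, so $E-c\ge16$.

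On the other hand, $E=3c+4s+U$. Here $U\ge0$ is the number of cut blocks plus the cost of all uncut edges other than special blocks.

Suppose that $E-R\le9$. The two bounds become
\begin{equation}\label{two}
16+c-4p-2s\le9,\qquad 3c-4p+2s+U\le9.
\end{equation}
Adding them gives $4(c-2p)+U\le2$. So $c=2p$, and exactly four edges leave each class. Now the first inequality gives $p+s\ge4$, and the second gives $2(p+s)+U\le9$. Thus $p\le4$ and $U\le1$.

\medskip\noindent\emph{Step 4: the remaining case is impossible.}
The squares are cycles, so an even number of middle edges leave each class. Hence an even number of blocks do too. Since $U\le1$, no block is cut, and every uncut edge other than a special block has value 0.

Each class therefore consists of $r$ top blocks and $r'$ bottom blocks with $r(4-r')+r'(4-r)=4$. This says $(r-2)(r'-2)=2$, so the class has either one block or seven. As $p\le4$, some class has seven.

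Say the missing block is a top block, and let $\alpha$ be the parity opposite to its index. The squares $\alpha0$ and $\alpha1$ lie within the class, so $\rho_{\alpha0}=\rho_{\alpha1}=0$. Top blocks $\alpha$ and $\alpha+2$ also lie within it. At most one of them is special, because their home colors differ, and any that is not special is flat. The left side of the $\rho$ equation for $\alpha$ in \eqref{side} is then 0 or $\pm\frac14$, not $\frac12$. If the missing block is a bottom block, a $\sigma$ equation fails in the same way.

Thus $E-R\ge10$, so $C_{16}\ge96+10$. Example~\ref{ex16} attains this bound.
\end{proof}

\section{Results}\label{results}

\begin{proof}[Proof of Theorem~\ref{main}]
Substitute \eqref{values} into \eqref{count}. Table~\ref{tab} shows the arithmetic. The counts for $n\le256$ involve only $C_1,\dots,C_{16}$, so they are exact minima. The count for $n=512$ also uses Example~\ref{ex32}. All our size-$q$ solutions use multiples of $1/(4q)$, so by Theorem~\ref{partition} the resulting FFTs use only $n^{th}$ roots of unity.
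\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|r|r|l|r|r|}
\hline
\textbf{Size}&$2nm+8(m-2)$&$\sum_d(m-3-d)C_{2^d}$&\textbf{Lowest FLOPs}&\textbf{Split-Radix}\\\hline
32&344&$6+8$&456&456\\
64&800&$9+16+20$&1160&1160\\
128&1832&$12+24+40+48$&2824&2824\\
256&4144&$15+32+60+96+106$&6616&6664\\
512&9272&$\le18+40+80+144+212+238$&$\le15128$&15368\\\hline
\end{tabular}
\caption{FLOP counts on the radix-2 flowgraph with twiddle factors of modulus one. The fourth column is the second plus eight times the third.}
\label{tab}
\end{table}

\section{Conclusions and Future Work}

All the satisfiable and unsatisfiable bounds established in the main table of \cite{HH} follow from one partition formula and six small cores. The lower bounds up to size 256 also show that, on this flowgraph and in this cost model, nothing is gained by allowing arbitrary factors of modulus one. The improvement on the split-radix at size 256 comes from Example~\ref{ex16}, which has only four nonzero phases in its middle row.

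Whether 15128 is the minimum at size 512 was left open in \cite{HH}, and we have not settled it. By Theorem~\ref{partition}, the question for factors of modulus one is exactly whether $C_{32}=238$. Determining $C_q$ for all $q$ would give the lowest FLOP count of this family at every size.

\end{document}
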